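# Maximum Likelihood for Interval Censored Data: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Gentleman and Geyer that the nonparametric maximum likelihood estimate from interval censored data converges almost surely, in the vague topology, to the class of distributions that the inspections cannot distinguish from the true one. The assumptions are theirs: individuals are independent and identically distributed, inspections are independent of failure and finite in number on bounded intervals, and no fixed time is inspected with positive probability. The observed intervals are rounded outward in a Kuhn-Tucker inequality. The limit can then be taken using the strong law for bounded variables, Helly's theorem and Fatou's lemma.

*Keywords:* Strong consistency; Kuhn-Tucker conditions; Vague convergence.

## 1 Introduction

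A failure time is *interval censored*, in the sense of Peto (1973) and Turnbull (1976), when it is known only to lie between two successive inspections. Gentleman and Geyer (1993, Theorem 2) showed that the maximum likelihood estimate (MLE) from such data is strongly consistent, allowing each individual infinitely many inspections. They verified the five assumptions of a general theorem of Wang (1985), on a quotient space suggested by Redner (1981). We give a direct proof of their theorem.

Wang's method was simplified by Pfanzagl (1988), and later by Chafaï and Concordet (2007) and Chen (2017). These arguments bound a log likelihood ratio over neighbourhoods in the parameter space and then extract a finite cover. Schick and Yu (2000) proved $L_1$ consistency for interval censored data when the number of inspections has finite mean. Van der Vaart and Wellner (2000) reproved their result using preservation theorems for Glivenko-Cantelli classes.

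The closest argument to ours is that of Groeneboom and Wellner (1992, Part II, Chapter 4) for one or two inspections, which follows Jewell (1982). From it we take the plan of differentiating the likelihood toward the true distribution and carrying the resulting inequality to a Helly limit. The work in that plan is the passage to the limit. They carry it out by restricting to sets where the denominators stay away from zero, using weak convergence of the empirical measure there, and then removing the restriction.

Our contribution is to replace this step by rounding the observed intervals outward. Rounding preserves the inequality and turns it into a series of nonnegative terms, to which Fatou's lemma applies. No truncation, domination, covering argument or uniform law of large numbers is needed. Outward rounding is itself a familiar device. Nicolay (2026), studying random interval orders, uses it with finite nets to find the limiting value of the maximized log likelihood.

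## 2 The Likelihood

An individual has a failure time $X$ with distribution $F_0$ on $(0,\infty)$ and an inspection sequence $T$ with $0=T_0<T_1<\cdots$. We make the following assumptions.

(a) Individuals are independent and identically distributed, and $X$ is independent of $T$.

(b) Almost surely, every bounded interval contains only finitely many inspection times.

(c) No fixed $t>0$ is an inspection time with positive probability.

The inspection times are the $T_j$ with $1\le j<m$. Either $m=\infty$ and $T_j\to\infty$, or $m$ is finite and we put $T_m=\infty$. We write $F(B)$ for the mass that a distribution $F$ gives to an interval $B$.

A distribution has only countably many atoms. By (c), therefore, the inspection times almost surely miss all the atoms of any fixed distribution. In particular $X$ almost surely lies in one of the open intervals $(T_{j-1},T_j)$. This interval, denoted $A=(L,R)$, is the observation, and

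$$
P\{A=(T_{j-1},T_j)\mid T\}=F_0\big((T_{j-1},T_j)\big)=:p_j,\qquad \sum_j p_j=1. \tag{1}
$$

Let $\Theta$ be the set of distributions on $(0,\infty)$. Given observations $A_1,\dots,A_n$, an MLE $\hat F_n$ is any maximizer over $\Theta$ of

$$
l_n(F)=\sum_{i=1}^n\log F(A_i).
$$

A maximizer exists, because the vector $(F(A_1),\dots,F(A_n))$ ranges over the convex hull of finitely many vectors of zeros and ones. It need not be unique. Every maximizer gives positive mass to each $A_i$, since some member of $\Theta$ does.

### 2.1 A Kuhn-Tucker Inequality

For $0\le\epsilon\le1$ the mixture $(1-\epsilon)\hat F_n+\epsilon F_0$ belongs to $\Theta$, so its log likelihood is largest at $\epsilon=0$. The right derivative there is

$$
\sum_{i=1}^n\frac{F_0(A_i)-\hat F_n(A_i)}{\hat F_n(A_i)},
$$

and this cannot be positive. We have proved the following.

**Lemma 1** *Every MLE satisfies*

$$
\frac1n\sum_{i=1}^n\frac{F_0(A_i)}{\hat F_n(A_i)}\le 1. \tag{2}
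$$

This is the only property of the MLE that will be used.

## 3 Consistency

Limits are taken in the set $\overline\Theta$ of subdistribution functions on $[0,\infty)$. We regard each of these as a probability measure on $[0,\infty]$ by placing the missing mass at $\infty$. Vague convergence is then weak convergence on $[0,\infty]$.

Two standard facts are needed (Billingsley, 1968). The space $\overline\Theta$ is compact and metrizable, which is Helly's theorem. If $F_n\to F$, then $\limsup_n F_n(B)\le F(B)$ for every closed interval $B\subset[0,\infty]$.

The data carry information about a distribution function only at the inspection times. The equivalence class of the true distribution is accordingly

$$
C=\{F\in\overline\Theta:\ \text{almost surely } F(T_j)=F_0(T_j)\text{ for all } 1\le j<m\}.
$$

The following is Theorem 2 of Gentleman and Geyer (1993). Its proof is in Appendix A.

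**Theorem 1** *Assume (a), (b) and (c). With probability one, every sequence of MLEs $\hat F_n$ has all its vague limit points in $C$ and is eventually in every neighbourhood of $C$.*

Suppose that every open subinterval of $(0,\infty)$ contains an inspection time with positive probability. Then each $F\in C$ agrees with $F_0$ on a dense set, so $C=\{F_0\}$ by right continuity, and $\hat F_n\to F_0$ almost surely.

In general a member $F$ of $C$ may have mass at $0$ or $\infty$, but this does not weaken the conclusion. Mass at $0$ forces $F_0(T_1)\ge F(0)>0$, so $T_1$ is almost surely bounded below by a positive constant. Mass at $\infty$ likewise forces the inspection times to be bounded above by a constant. These masses can then be moved to nearby points of $(0,\infty)$ without leaving $C$. Thus $C\cap\Theta$ is dense in $C$, and the distance from $\hat F_n$ to $C\cap\Theta$ tends to zero in any metric for the vague topology.

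### 3.1 Inspection Times with Atoms

Assumption (c) can be dropped if ties between failures and inspections are resolved as in Schick and Yu (2000). The observation is then the interval $A=(T_{j-1},T_j]$ containing $X$, and $l_n$ is formed from these half-open intervals. The same argument, with the changes given in Appendix B, yields the following.

**Theorem 2** *Assume (a) and (b), and let the observed intervals be half-open. With probability one, for every sequence of MLEs and every $j\ge1$,*

$$
E\big[\,|\hat F_n(T_j)-F_0(T_j)|\,1_{[j<m]}\big]\to0,
$$

*where the expectation is over a new inspection sequence with the sample held fixed.*

When $E(m)<\infty$, dominated convergence allows us to sum over $j$. This recovers the $L_1$ consistency theorem of Schick and Yu.

## 4 Computation

Gentleman and Geyer recommend the Kuhn-Tucker conditions as a stopping rule for iterative algorithms. For a candidate $F_n\in\Theta$ with every $F_n(A_i)>0$, let

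$$
d_n(x)=\sum_{i=1}^n\frac{1_{[x\in A_i]}}{F_n(A_i)}.
$$

The conditions require $d_n(x)\le n$ for all $x$. Since $\sum_i F_0(A_i)/F_n(A_i)=\int d_n\,dF_0$, a candidate that meets them up to a relative error $\epsilon_n$ satisfies (2) with right side $1+\epsilon_n$. When $\epsilon_n\to0$ this change disappears in Step 1 of Appendix A, which proves the following.

**Corollary 1** *Assume (a), (b) and (c). The conclusion of Theorem 1 holds for any estimates $F_n\in\Theta$ that give positive mass to each observed interval and satisfy $\max_x d_n(x)\le n(1+\epsilon_n)$, where $\epsilon_n\to0$.*

## A Proof of Consistency

Throughout, $0/0=0$ and $c/0=\infty$ for $c>0$. For $k=1,2,\dots$, round $A=(L,R)$ outward to the closed interval

$$
A^{(k)}=\big[\lfloor kL\rfloor/k,\ \lceil kR\rceil/k\big],
$$

leaving $R=\infty$ unchanged. There are only countably many rounded intervals $B$. By the strong law for bounded variables, with probability one,

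$$
w_{n,k}(B):=\frac1n\sum_{i=1}^nF_0(A_i)\,1_{[A_i^{(k)}=B]}\ \longrightarrow\ w_k(B):=E\big[F_0(A)\,1_{[A^{(k)}=B]}\big] \tag{3}
$$

for all $k$ and $B$.

Fix a sample for which (3) holds, a sequence of MLEs, and a subsequence along which $\hat F_n\to F\in\overline\Theta$. From now on $F$ is a fixed distribution, and expectations and almost sure statements refer to a new individual. We show that $F\in C$.

*Step 1: Let $n\to\infty$.* Enlarging the intervals in the denominators of (2) can only decrease the sum. Grouping the terms by rounded interval gives

$$
\sum_B\frac{w_{n,k}(B)}{\hat F_n(B)}=\frac1n\sum_{i=1}^n\frac{F_0(A_i)}{\hat F_n(A_i^{(k)})}\le1.
$$

Along the subsequence, $w_{n,k}(B)\to w_k(B)$ and $\limsup\hat F_n(B)\le F(B)$, because $B$ is closed. Fatou's lemma for series yields

$$
E\,\frac{F_0(A)}{F(A^{(k)})}=\sum_B\frac{w_k(B)}{F(B)}\le1. \tag{4}
$$

*Step 2: Let $k\to\infty$.* The interval $A^{(k)}$ contains $[L,R]$ and extends it by at most $1/k$ at each end, so $F(A^{(k)})\to F([L,R])$. Put $q_j=F([T_{j-1},T_j])$. By (1), Fatou's lemma and (4),

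$$
E\sum_j\frac{p_j^2}{q_j}=E\,\frac{F_0(A)}{F([L,R])}\le1. \tag{5}
$$

*Step 3: Complete the square.* The intervals $[T_{j-1},T_j]$ overlap only at inspection times, which almost surely are not atoms of $F$. Hence $\sum_jq_j\le1=\sum_jp_j$, and

$$
\sum_j\frac{p_j^2}{q_j}=\sum_j\frac{(p_j-q_j)^2}{q_j}+2\sum_jp_j-\sum_jq_j\ \ge\ 1+\sum_j\frac{(p_j-q_j)^2}{q_j}.
$$

Comparison with (5) shows that, almost surely, $q_j=p_j$ for every $j$. Adding the first $j$ of these equalities gives $F(T_j)=F_0(T_j)$ for $1\le j<m$. Thus $F\in C$.

Finally, if infinitely many $\hat F_n$ lay outside an open set containing $C$, Helly's theorem would give a limit point outside that set. We have just shown this to be impossible. ∎

## B Proof for Inspection Times with Atoms

Equation (1) and Lemma 1 hold for half-open intervals without (c), now with $p_j=F_0(T_j)-F_0(T_{j-1})$.

Only countably many points are inspection times with positive probability. Choose finite sets $D_1\subset D_2\subset\cdots$ in $[0,\infty]$, each containing $0$ and $\infty$, whose union $D$ is dense and contains all these points. Let $A^{(k)}$ be the smallest interval $(l,r]$ that contains $A$ and has $l,r\in D_k$. Fix a sample for which (3) holds with this rounding.

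By the pointwise form of Helly's theorem, every subsequence of $\hat F_n$ has a further subsequence that converges at each point of $[0,\infty]$ to a nondecreasing function $G$, with $G(0)=0$ and $G(\infty)=1$. Write $G((l,r])=G(r)-G(l)$. Then $\hat F_n(B)\to G(B)$ for every rounded interval $B$, so Step 1 gives (4) with $G$ in place of $F$.

The discontinuities of $G$ outside $D$ are countable, and each is an inspection time with probability zero. Almost surely, then, each endpoint of $A$ either lies in $D$, and is not moved for large $k$, or is a continuity point of $G$. Hence $G(A^{(k)})\to G(A)$ almost surely.

Steps 2 and 3 now apply with $q_j=G(T_j)-G(T_{j-1})$, whose sum is at most one by telescoping. They give $G(T_j)=F_0(T_j)$ almost surely for $1\le j<m$. By bounded convergence, the expectation in Theorem 2 tends to zero along the further subsequence. The first subsequence was arbitrary, so it tends to zero along the whole sequence. ∎
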